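# Attainable Convergence Rates for Entropic Optimal Transport under Density Ratio Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a density ratio model (DRM) speed up estimation of entropic optimal transport (EOT)? With $N$ source and $m\le N$ target observations, Ma, Zhuang and Liu (2026) showed that the error can fall from $m^{-1/2}$ to $m^{-1}+N^{-1/2}$. We determine the local minimax rate at every point of their model whose support has positive volume. It equals $m^{-k/2}+N^{-1/2}m^{-j/2}$, where $k$ is an order of vanishing and $j$ is either $0$ or $1$. The pooled empirical-likelihood estimator always attains it. In particular, no basis and no estimator can beat $(Nm)^{-1/2}$. We construct examples of every pair $(j,k)$ with $k$ finite, so this barrier is reached whenever $N$ grows polynomially in $m$. With balanced samples, the restriction can improve the rate from $n^{-1/2}$ to $n^{-1}$, and no further. For complete polynomial bases of degree at least two, the two previously known rates are the only possible ones. The linear basis is an exception: its order $k$ is always finite, but takes every value in high dimension.

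## 1 Introduction

A density ratio model links a source law $F_0$ and a target law $F_1$ by $dF_1/dF_0\propto\exp(\beta^\top q)$, with a known basis $q$ and an unrestricted baseline. Ma, Zhuang and Liu (2026) computed the efficiency bound $V_{\rm DRM}$ for the EOT cost in this model and compared it with the unrestricted bound $V_{\rm NP}$. Their pooled estimator, DRM-EOT, attains the restricted bound. They also found that the restriction can change the rate. If the cost is stationary in $\beta$ and $m/N\to0$, the error has order $m^{-1}+N^{-1/2}$, with a transition at $m\asymp\sqrt N$.

That result assumes a nonzero tilt curvature and a positive source variance, and their confidence intervals assume $V_{\rm DRM}>0$. A failure of any of these conditions would allow a faster rate. We ask which failures can occur and how far they can go.

Let $k$ be the degree of the first nonconstant term in the Taylor series of the cost as a function of the tilt. Let $j=1$ if the derivative of the cost with respect to the baseline vanishes, and $j=0$ otherwise. We show that the local minimax rate is
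$$
\delta_{N,m}=m^{-k/2}+N^{-1/2}m^{-j/2}. \tag{1}
$$
For a general smooth functional, further derivatives could vanish and give a faster rate than (1). For EOT they cannot. A vanishing baseline derivative forces the density ratio to be a quotient of the two transport potentials. One more cancellation would make the logarithm of this quotient meromorphic along every line, which is impossible. Hence $(Nm)^{-1/2}$ is a universal lower bound.

Three constructions show that every finite case of (1) occurs. Table 1 lists the results. The unrestricted rate is $m^{-1/2}$ in every row.

**Table 1.** Possible orders at a fixed model point whose support has positive volume.

| Basis | Restriction | Examples | Rate |
|---|---|---|---|
| All polynomials of degree at most $\ell$, with $\ell\ge2$ | $j=0$, $k\le2$ | | $m^{-1/2}$ or $m^{-1}+N^{-1/2}$ |
| Linear, $q(x)=x$ | $j=0$, $k<\infty$ | every $k$, in high dimension | $m^{-k/2}+N^{-1/2}$ |
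| One polynomial | $j=0$ | every finite $k$, at any $F_0=F_1$ with a density | $m^{-k/2}+N^{-1/2}$ |
| Continuous | never faster than $(Nm)^{-1/2}$ | $j=1$ with every finite $k$ | $m^{-k/2}+(Nm)^{-1/2}$ in the examples |

## 2 Related Work

**Structured EOT estimation.** The closest work is Ma, Zhuang and Liu (2026). Their Proposition 1 gives limit laws for $k=1$ and for $(j,k)=(0,2)$, without a lower bound in that regime. We use their estimator, their differentiability result, and their expansion of the fitted marginals. The empirical-likelihood fit goes back to Qin (1998). Zhang and Chen (2023) study it when one sample is much larger than the others.

**Rates for regularized transport.** Goldfeld et al. (2024a) prove root-$n$ efficiency of the empirical EOT cost. The Sinkhorn divergence converges at rate $n^{-1}$ when the marginals coincide (González-Sanz et al., 2022; Goldfeld et al., 2024b). There the unrestricted gradient is already zero. In our examples it is nonzero, and the faster rate is due to the DRM. Recent minimax results for transport costs (Kato and Wang, 2026; arXiv:2612.36049) concern the worst case over a class of pairs. Our lower bound holds near every model point, so it also limits the best case.

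**Degenerate functionals and tools.** Higher-order delta methods are classical (von Mises, 1947; Chen and Fang, 2019), as is the passage from a modulus of continuity to a lower bound (Donoho and Liu, 1991). Our contribution is to determine which derivatives of the EOT cost can vanish. We use the implicit function approach to the Schrödinger system (Carlier and Laborde, 2020) and positivity of the Gaussian kernel (Feydy et al., 2019). The high-dimensional example uses tensorization of maximal correlation (Witsenhausen, 1975) and a $\chi^2$ comparison of mixture components as in Chen, Chewi and Niles-Weed (2021).

## 3 Model and Orders of Degeneracy

### 3.1 Transport cost and pooled estimator

Fix $\varepsilon>0$, let $c(x,y)=|x-y|^2/2$, and define
$$
\Psi_\varepsilon(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\Big\{\int c\,d\pi+\varepsilon\operatorname{KL}(\pi\Vert\mu\otimes\nu)\Big\}.
$$
Write $F(f)=\int f\,dF$. For a baseline $F$ with support $K\subset\mathbb R^d$ and a basis $q:K\to\mathbb R^p$, set
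$$
r_b=\frac{e^{b^\top q}}{F(e^{b^\top q})},\qquad T(F,b)=\Psi_\varepsilon(F,r_bF),\qquad Q=(1,q^\top)^\top .
$$
At a model point $(F,\beta)$, put $r=r_\beta$, $F_0=F$ and $F_1=rF$. We observe independent samples $X_1,\dots,X_N$ from $F_0$ and $Y_1,\dots,Y_m$ from $F_1$. Throughout, $m\le N$ and $m\to\infty$.

**Assumption 1.** The support $K$ is compact and has positive Lebesgue measure. The basis $q$ is continuous, and $J=\operatorname{Cov}_{F_1}(q)$ is positive definite.

Only the volume condition is added to the assumptions of Ma, Zhuang and Liu (2026). It holds whenever $F$ has a density.

Let $P_N$ and $P'_m$ be the two empirical measures, and let $\lambda=m/N$. DRM-EOT maximizes
$$
\lambda P'_m(\theta^\top Q)-(P_N+\lambda P'_m)\{\log(1+\lambda e^{\theta^\top Q})\}
$$
to obtain $\widehat\theta=(\widehat\alpha,\widehat\beta^\top)^\top$. It returns
$$
\widehat T=T(\widehat F,\widehat\beta),\qquad \widehat F=\frac{P_N+\lambda P'_m}{1+\lambda e^{\widehat\theta^\top Q}} .
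$$
If no maximizer exists, it returns $\Psi_\varepsilon(P_N,P'_m)$.

### 3.2 Tilt order and baseline order

Let $\phi_{0,b}$ and $\phi_{1,b}$ be the potentials of $(F,r_bF)$, each centered under its own marginal. The derivative of $T(\cdot,b)$ at $F$ along a mass-zero perturbation $H$ is $H(\psi_b)$, where
$$
\psi_b=\phi_{0,b}+r_b\phi_{1,b},\qquad F(\psi_b)=0 .
$$
We drop the subscript at $b=\beta$ and write $\dot\psi=\nabla_b\psi_b|_{b=\beta}$. The *baseline order* is $j=0$ if $\psi\not\equiv0$ on $K$, and $j=1$ otherwise.

The function $T(F,\cdot)$ is real-analytic (Appendix A). The *tilt order* $k\ge1$ is defined by
$$
T(F,\beta+v)-T(F,\beta)=D_k(v)+O(|v|^{k+1}),
$$
with $D_k$ a nonzero homogeneous polynomial of degree $k$. If $T(F,\cdot)$ is constant, set $k=\infty$ and $m^{-k/2}=0$.

The conditions $a=0$, $\Gamma\ne0$ and $\sigma^2>0$ of Ma, Zhuang and Liu (2026) say that $(j,k)=(0,2)$. An efficiency bound is zero exactly when the derivative vanishes on the tangent space. Thus $V_{\rm DRM}=0$ if and only if $j=1$ and $k\ge2$. Under Assumption 1 the potential $\phi_1$ is never constant on $K$ (Appendix A), so $V_{\rm NP}>0$.

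## 4 Optimal Rates

### 4.1 A universal barrier

The first result explains why no third baseline order is needed.

**Theorem 1 (No second cancellation).** *Under Assumption 1, $\psi$ and $\dot\psi$ cannot both vanish identically on $K$.*

To turn this into a lower bound, consider the local neighborhood
$$
\mathcal U_{N,m}=\big\{((1+h)F,\,b):\ F(h)=0,\ \|h\|_\infty\le N^{-1/2},\ |b-\beta|\le m^{-1/2}\big\}.
$$

**Theorem 2 (Local minimax rate).** *Let $(F,\beta)$ satisfy Assumption 1, and define $\delta_{N,m}$ by (1). There is $c_0>0$ such that*
$$
\liminf_{m\to\infty}\ \inf_{\widetilde T}\ \sup_{(F',b)\in\mathcal U_{N,m}}\Pr\nolimits_{F',b}\big\{|\widetilde T-T(F',b)|\ge c_0\delta_{N,m}\big\}\ge c_0,
$$
*where the infimum is over all estimators. DRM-EOT satisfies $\widehat T-T(F',b)=O_p(\delta_{N,m})$ uniformly over $\mathcal U_{N,m}$.*

The estimator needs no knowledge of $j$ or $k$. Since $\delta_{N,m}\ge(Nm)^{-1/2}$, no choice of basis gives a faster rate than the product of the two parametric rates. At positive limiting fractions, with $n=N+m$, the rate is $n^{-1/2}$ if $V_{\rm DRM}>0$ and exactly $n^{-1}$ otherwise.

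**Corollary 1 (Vanishing target fraction).** *Suppose in addition that $m/N\to0$ and $k<\infty$. Put $G_m=J^{-1}\sqrt m\,(P'_m-F_1)(q)$. Then*
$$
\widehat T-T(F,\beta)=\frac{D_k(G_m)}{m^{k/2}}+P_N(\psi)+\frac{G_m^\top P_N(\dot\psi)}{\sqrt m}+o_p(\delta_{N,m}).
$$

For $j=0$ the source term is asymptotically Gaussian. For $j=1$ its limit is an inner product of two independent Gaussian vectors. If $k-j\ge2$, the transition occurs at $m\asymp N^{1/(k-j)}$. Appendix B proves these three results.

### 4.2 Commonly used bases

**Proposition 1 (Restrictions from the basis).** *Let Assumption 1 hold.*

1. *If $q$ extends to a real-analytic function on $\mathbb R^d$, then $j=0$.*
2. *If $\operatorname{span}(Q)$ contains nonconstant functions $h_1,\dots,h_\ell$ and also $\sum_ih_i^2$, then $k\le2$.*
3. *If $\operatorname{span}(Q)$ contains all coordinate functions, then $k<\infty$.*

*Parts 2 and 3 do not need the volume condition.*

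Parts 1 and 2 apply to every complete polynomial basis of degree at least two. For these bases the nondegeneracy conditions of Ma, Zhuang and Liu (2026) hold automatically. Their two rates cover all model points, and Theorem 2 shows that neither can be improved. Part 2 also covers the linear basis on a sphere, where $\sum_ix_i^2$ is constant. Appendix C gives the proof.

## 5 Examples Attaining Every Finite Order

### 5.1 Reaching the barrier

**Theorem 3 (Zero baseline derivative).** *Fix $\varepsilon>0$ and integers $d,k\ge1$. There are a baseline $F$ on $\mathbb R^d$ and one basis function $q$ such that $(F,1)$ satisfies Assumption 1 and has orders $(1,k)$. The support is a union of two convex bodies. The density of $F$ is positive on the support, and both the density and $q$ extend real-analytically to a neighborhood of it.*

The rate in this example is $m^{-k/2}+(Nm)^{-1/2}$. It matches the barrier whenever $N=O(m^{k-1})$. For $k\ge2$ we have $V_{\rm DRM}=0<V_{\rm NP}$ at all positive sampling fractions. The restriction then removes the entire first-order variance and improves the rate from $n^{-1/2}$ to $n^{-1}$.

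Both efficiency bounds are continuous under uniform perturbations of $q$. Approximating $q$ by polynomials therefore makes $V_{\rm DRM}/V_{\rm NP}$ arbitrarily small with one polynomial basis function, even with balanced samples. By Proposition 1, the ratio is never zero for such a basis.

The condition $\psi=0$ is a fixed-point equation, because it requires the density ratio to equal $-\phi_0/\phi_1$. Appendix D solves it explicitly at infinite regularization and continues the solution to finite $\varepsilon$.

### 5.2 Every tilt order at one distribution pair

**Proposition 2 (Choice of basis at a fixed pair).** *Let $F$ have a density and compact support, and fix $\varepsilon>0$. For every integer $k\ge1$ there is a scalar polynomial $q$ such that $(F,0)$ has orders $(0,k)$.*

Ma, Zhuang and Liu (2026) obtain two rates from two bases at $F_0=F_1=\operatorname{Unif}[-1,1]$. The same pair supports all the rates $m^{-k/2}+N^{-1/2}$. With the $k$th basis, $N^{1/k}$ target observations suffice for root-$N$ estimation. Appendix E gives the construction.

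### 5.3 The linear basis

Proposition 2 relies on the freedom to choose $q$. The linear basis offers no such freedom, and the cost must be flat in all $d$ directions at once. Moreover, adding the single function $|x|^2$ to the basis forces $k\le2$. Nevertheless, no bound on $k$ holds for the linear basis itself.

**Theorem 4 (Arbitrary order for linear tilts).** *Fix $\varepsilon>0$ and an integer $k\ge1$. For every sufficiently large $d$ there is an exchangeable law $F$ on $[-1,1]^d$, with a positive real-analytic density, such that $(F,0)$ has orders $(0,k)$ for the basis $q(x)=x$.*

The law is a finite mixture of product measures whose factors lie within $O(d^{-1/2})$ of the uniform law. Tilting one coordinate moves the mixture weights by order $d^{-1/2}$. The mean potential differs between components by order $d^{1/2}$. The product of these two effects has order one and can cancel the direct cost of the tilt. Appendix F arranges this cancellation for all Taylor coefficients of degree below $k$.

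## 6 Discussion and Limitations

The rate under a DRM is determined by the two orders $(j,k)$, and DRM-EOT is rate-optimal in every case. The tilt order can be arbitrarily large. The baseline order is at most one, which gives the barrier $(Nm)^{-1/2}$.

The results are local at a fixed model point, with fixed regularization and a correctly specified basis. The fast rates require exact cancellations, which a small change of the model point will usually destroy. The examples are existence results, and we have not bounded the dimension needed in Theorem 4. Theorem 1 does not cover supports of zero volume.

We do not know whether $k=\infty$ can occur when the basis omits some coordinate functions. Theorem 2 covers that case. It would add no new rate when $N$ grows polynomially in $m$, since a large finite $k$ then gives the same rate.

# Appendices

Appendix A collects the regularity results and an expansion at equal marginals. Appendices B and C prove the results of Section 4. Appendices D, E and F contain the three constructions and can be read independently of each other.

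## A Regularity of the potentials

### A.1 The Schrödinger system

We use the following standard facts (Nutz, 2021). For probability measures $\mu,\nu$ on $K$, there are continuous potentials $u,v$ with
$$
u(x)=-\varepsilon\log\int e^{\{v(y)-c(x,y)\}/\varepsilon}d\nu(y),\qquad
v(y)=-\varepsilon\log\int e^{\{u(x)-c(x,y)\}/\varepsilon}d\mu(x). \tag{A.1}
$$
They are unique up to opposite constants. The optimal coupling has density $\mathsf p(x,y)=e^{\{u(x)+v(y)-c(x,y)\}/\varepsilon}$ with respect to $\mu\otimes\nu$, and any coupling with a density of this form is optimal. The cost is $\mu(u)+\nu(v)$, and its derivative along mass-zero perturbations $(H_0,H_1)$ is $H_0(u)+H_1(v)$. Potentials and costs add under products of marginals.

Define the conditional expectation operators
$$
Af(x)=\nu\{\mathsf p(x,\cdot)f\},\qquad Bf(y)=\mu\{\mathsf p(\cdot,y)f\}.
$$
They are adjoint between $L^2(\nu)$ and $L^2(\mu)$, and compact on $C(K)$. Since $\mathsf p$ is bounded below, they strictly contract the oscillation of a function.

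Equation (A.1) extends each potential to a real-analytic function on $\mathbb R^d$ of the form
$$
\tfrac12|x|^2+O(1+|x|). \tag{A.2}
$$
Its level sets therefore have Lebesgue measure zero. We also use strict positive definiteness of the Gaussian kernel:
$$
\iint e^{-c/\varepsilon}\,d\sigma\,d\sigma>0\quad\text{for every finite signed measure }\sigma\ne0. \tag{A.3}
$$

Write $\tau=1/\varepsilon$. At $\tau=0$, define the cost as $\iint c\,d\mu\,d\nu$ and the potentials by the limiting form of (A.1). With $\bar\mu,\bar\nu$ denoting the means, this gives
$$
u=\tfrac12|x-\bar\nu|^2+\text{const},\qquad v=\tfrac12|y-\bar\mu|^2+\text{const}. \tag{A.4}
$$

**Lemma 1 (Analytic dependence).** *Fix $x_*\in K$ and normalize $u(x_*)=0$. Near each $\tau\ge0$ and each pair of probability measures, the potentials in $C(K)^2$ and the cost extend to real-analytic functions of $(\tau,\mu,\nu)$. Here $\mu,\nu$ range over signed measures of mass one, with the total variation norm.*

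*Proof.* Let $\mathcal L_{\tau,\nu}f(x)=\tau^{-1}\log\nu(e^{\tau\{f-c(x,\cdot)\}})$. This map is jointly analytic. The singularity at $\tau=0$ is removable because $\nu$ has mass one. Consider the equations
$$
u+\mathcal L_{\tau,\nu}v=0,\qquad v+\mathcal L_{\tau,\mu}u=\ell,\qquad u(x_*)=0
$$
in $(u,v,\ell)\in C(K)^2\times\mathbb R$. Their linearization at the potentials is
$$
(\dot u,\dot v,\dot\ell)\mapsto\big(\dot u+A\dot v,\ \dot v+B\dot u-\dot\ell,\ \dot u(x_*)\big),
$$
a compact perturbation of the identity.

On its kernel, integrating the first two entries against $\mu$ and $\nu$ gives $\dot\ell=0$. Then $\dot v=BA\dot v$, so $\dot v$ is constant, and the last entry gives $\dot u=\dot v=0$. The linearization is therefore invertible, and the analytic implicit function theorem applies. For probability measures, integrating the two equations, in exponentiated form when $\tau\neq 0$, gives $\ell=0$. The solution is thus the pair of potentials. ∎

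### A.2 Taylor coefficients at equal marginals

Take $\beta=0$. We may choose $u=v$, so that $A=B$ is self-adjoint and $\phi_0=\phi_1=\phi$. Let $\mathsf Ef$ be the constant function $F(f)$, and define
$$
R=(I-A^2+\mathsf E)^{-1}=\sum_{i\ge0}(A^2-\mathsf E)^i,\qquad
\mathcal N(b)=T(F,b)-T(F,0)-F(r_b\phi).
$$
The series converges in operator norm on $C(K)$.

**Lemma 2 (Nonlinear part of the cost).**

1. *Each Taylor coefficient of $\mathcal N$ at zero is obtained from the components of $q$ by finitely many linear combinations, products, and applications of $A$, $\mathsf E$ and $R$. The formula depends only on $\varepsilon$ and the multi-index.*
2. *Let $q$ be scalar and $\eta=\max_{i\le k}\|(A-\mathsf E)q^i\|_\infty$. The coefficients of degree at most $k$ are bounded by $C\eta^2$. The constant depends only on $F$, $\varepsilon$, $k$ and a bound for $\|q\|_\infty$.*

*Proof.* Write the potentials of $(F,r_bF)$ as $u+\varepsilon f_b$ and $u+\varepsilon g_b$, with $F(f_b)=0$. By (A.1) and the derivative formula,
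$$
f_b=-\log\big[1+A(r_b-1)+A\{r_b(e^{g_b}-1)\}\big],\quad
g_b=-\log A(e^{f_b}),\quad
\nabla\mathcal N(b)=\varepsilon F(g_b\nabla r_b). \tag{A.5}
$$
Denote Taylor coefficients by a subscript $[\alpha]$. For $|\alpha|\ge1$,
$$
f_{[\alpha]}+Ag_{[\alpha]}=U_\alpha,\qquad g_{[\alpha]}+Af_{[\alpha]}=U'_\alpha .
$$
The right sides are built by products and applications of $A$ from coefficients of $r_b$ and lower-degree coefficients of $f_b,g_b$. Hence
$$
f_{[\alpha]}=R(U_\alpha-AU'_\alpha),\qquad g_{[\alpha]}=U'_\alpha-Af_{[\alpha]}.
$$
Each $r_{[\alpha]}$ is a polynomial in $q$ and its moments. Part 1 follows by induction.

For part 2, each $r_{[i]}$ with $1\le i\le k$ is a mean-zero polynomial in $q$ of degree $i$. Thus $\|Ar_{[i]}\|_\infty\le C\eta$. Every term of $U_i$ contains a factor $Ar_{[l]}$ with $l\ge1$, or a lower coefficient of $g_b$. Every term of $U'_i$ contains at least two lower coefficients of $f_b$. Induction gives, in the uniform norm,
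$$
f_{[i]}=O(\eta),\qquad g_{[i]}=-Af_{[i]}+O(\eta^2).
$$
By (A.5), the coefficients of $\mathcal N$ are linear combinations of $F(g_{[i]}r_{[l]})$ with $i,l\ge1$. Self-adjointness gives
$$
F(g_{[i]}r_{[l]})=-F(f_{[i]}Ar_{[l]})+O(\eta^2)=O(\eta^2).\qquad∎
$$

The next lemma converts approximate cancellations into exact ones.

**Lemma 3.** *Let $\Phi$ be continuous on the closed Euclidean ball $\{|t|\le\varrho\}$, with $|\Phi(t)-t|\le\varrho/2$. Then $\Phi$ takes every value $y$ with $|y|\le\varrho/2$.*

*Proof.* Apply Brouwer's fixed point theorem to $t\mapsto t-\Phi(t)+y$. ∎

## B Proof of the rate classification

### B.1 Proof of Theorem 1

Suppose that $\psi=0$ and $\dot\psi=0$ on $K$. Let a prime denote the derivative along $b=(1+s)\beta$ at $s=0$. Then $r'=r(\log r-\kappa)$, where $\kappa=F_1(\log r)$. Differentiating (A.1) gives
$$
u'=-A(v'+\varepsilon r'/r),\qquad v'=-Bu'. \tag{B.1}
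$$
The right sides are real-analytic on $\mathbb R^d$. So $\phi_0'$ and $\phi_1'$ extend real-analytically, as $\phi_0$ and $\phi_1$ do.

The set $K'=K\setminus\{\phi_0\phi_1=0\}$ has positive Lebesgue measure. On it, $\psi=0$ gives $r=w$, where $w=-\phi_0/\phi_1$. The equation $\beta^\top\dot\psi=0$ reads
$$
\phi_0'+r\phi_1'+r\phi_1(\log r-\kappa)=0 .
$$
Substitute $r=w$ and divide by $\phi_0$ to obtain
$$
\log w=M\quad\text{on }K',\qquad M=\kappa+\frac{\phi_0'}{\phi_0}-\frac{\phi_1'}{\phi_1}. \tag{B.2}
$$
Both sides are real-analytic on the open set $\{\phi_0\phi_1<0\}$, which contains $K'$. Some component of this set meets $K'$ in positive measure. Equation (B.2) holds throughout that component.

Restrict all functions to a line through the component, with coordinate $t$. Then $w$ and $M$ are meromorphic on a connected complex neighborhood of the real axis. The identity
$$
\frac1w\frac{dw}{dt}=\frac{dM}{dt}
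$$
holds on an interval, and hence on the whole neighborhood. The derivative of a meromorphic function has zero residue at every point. Therefore $w$ has no zero and no pole on the line, and its sign is constant there. But $w>0$ on the interval, while $w\to-1$ at infinity by (A.2). This is a contradiction. ∎

### B.2 Upper bound and limiting expansion

We use two results of Ma, Zhuang and Liu (2026).

* **Smoothness (their Section K.2 and (K.13)).** There is a norm $\|\cdot\|$ on signed measures on $K$, dominated by a multiple of total variation, in which $T$ has a $C^3$ extension with bounded derivatives near $(F,\beta)$. It is a dual Sobolev norm, and multiplication by smooth functions of $q$ is bounded in it. Moreover, $\|P_N-F\|=O_p(N^{-1/2})$ and $\|P'_m-F_1\|=O_p(m^{-1/2})$.
* **Tilt expansion (their (K.12)).** If $m/N\to0$, then $\sqrt m(\widehat\beta-\beta)=G_m+o_p(1)$.

Their bounds on the fit extend to all $\lambda\le1$, as follows. The likelihood score divided by $\lambda$ is
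$$
P'_m\Big(\frac{Q}{1+\lambda e^{\theta^\top Q}}\Big)-P_N\Big(\frac{e^{\theta^\top Q}Q}{1+\lambda e^{\theta^\top Q}}\Big).
$$
At the true parameter it has mean zero and is $O_p(m^{-1/2})$. Its negative Jacobian dominates $P_N\{e^{\theta^\top Q}(1+e^{\theta^\top Q})^{-2}QQ^\top\}$. With probability tending to one, this matrix is uniformly positive definite on a fixed ball around the true parameter. By concavity, $\widehat\theta$ exists with probability tending to one and has error $O_p(m^{-1/2})$.

With $\widehat r=e^{\widehat\theta^\top Q}$, we have
$$
\widehat F-P_N=\frac{\lambda}{1+\lambda\widehat r}\big\{(P'_m-F_1)-\widehat r(P_N-F)+(r-\widehat r)F\big\}.
$$
Consequently,
$$
\|\widehat F-P_N\|=O_p(\sqrt\lambda\,N^{-1/2}),\qquad \|\widehat F-F\|=O_p(N^{-1/2}). \tag{B.3}
$$

Expanding first in the baseline and then in the tilt gives
$$
T(F+H,\beta+v)=T(F,\beta+v)+H(\psi)+v^\top H(\dot\psi)+O(\|H\|^2+\|H\||v|^2). \tag{B.4}
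$$
Since $N^{-1}\le(Nm)^{-1/2}$, equations (B.3) and (B.4) yield $\widehat T-T(F,\beta)=O_p(\delta_{N,m})$ under $(F,\beta)$.

If $m/N\to0$, the remainder in (B.4) at the fitted values is $o_p\{(Nm)^{-1/2}\}$. We may also replace $\widehat F$ by $P_N$ in the two linear terms, at a cost $o_p(\delta_{N,m})$. The tilt expansion then proves Corollary 1.

Equation (B.4) also shows that $|T(F',b)-T(F,\beta)|\le C\delta_{N,m}$ on $\mathcal U_{N,m}$. For such a point, the likelihood ratio of the data against $(F,\beta)$ has second moment at most
$$
(1+N^{-1})^N(1+Cm^{-1})^m\le C_1. \tag{B.5}
$$
By Cauchy–Schwarz, an event of probability $\alpha$ under $(F,\beta)$ has probability at most $\sqrt{C_1\alpha}$ under $(F',b)$. The upper bound is therefore uniform over $\mathcal U_{N,m}$. ∎

### B.3 Lower bound

Let $\Delta=\sup_{\mathcal U_{N,m}}|T(F',b)-T(F,\beta)|$. We bound it below by each term of (1), for large $m$.

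If $k<\infty$, choose a unit vector $v$ with $D_k(v)\ne0$. The point $(F,\beta+v/\sqrt m)$ gives $\Delta\gtrsim m^{-k/2}$.

If $j=0$, put $h=\psi/\|\psi\|_\infty$. The point $((1+h/\sqrt N)F,\beta)$ gives $\Delta\gtrsim N^{-1/2}$.

If $j=1$, Theorem 1 provides a unit vector $v$ with $v^\top\dot\psi\not\equiv0$ on $K$. Put $h=v^\top\dot\psi/\|v^\top\dot\psi\|_\infty$, which has mean zero. The function $g(s,t)=T((1+sh)F,\beta+tv)$ satisfies
$$
\partial_s\partial_tg(0,0)=F(h\,v^\top\dot\psi)>0 .
$$
Hence $g(s,t)-g(s,0)-g(0,t)+g(0,0)\gtrsim st$ for small $s,t>0$. Taking $s=N^{-1/2}$ and $t=m^{-1/2}$ gives $3\Delta\gtrsim(Nm)^{-1/2}$.

Thus some point of $\mathcal U_{N,m}$ has a cost that differs from $T(F,\beta)$ by a fixed multiple of $\delta_{N,m}$. By (B.5), the two error probabilities of any test between these points have a sum bounded away from zero. Le Cam's two-point argument completes the proof of Theorem 2. ∎

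## C Proof of Proposition 1

**Part 1.** The function $\psi=\phi_0+r\phi_1$ is real-analytic on $\mathbb R^d$. By (A.2), it is positive for large $|x|$. Its zero set has measure zero and cannot contain $K$.

**Part 2.** Suppose that $k\ge2$. Then $F_1(\phi_1h)=0$ for every $h\in\operatorname{span}(Q)$. Center the $h_i$ under $F_1$. Their sum of squares remains in the span.

Consider the tilt in direction $h_i$, and put $P=BA=A^*A$. As in (B.1), the derivative of the target potential is $\varepsilon(I-P)^{-1}Ph_i$, up to a constant. The second derivative of the cost is therefore
$$
F_1(\phi_1h_i^2)+\varepsilon\langle h_i,(I-P)^{-1}Ph_i\rangle_{L^2(F_1)}
\ \ge\ F_1(\phi_1h_i^2)+\varepsilon\|Ah_i\|^2_{L^2(F)} .
$$
The left side is the curvature formula (K.22) of Ma, Zhuang and Liu (2026). The terms $F_1(\phi_1h_i^2)$ sum to zero.

If $Ah_i=0$ on $K$, the Gaussian convolution of $\sigma=h_ie^{v/\varepsilon}F_1$ vanishes on $K$. Since $\sigma$ is nonzero and supported on $K$, this contradicts (A.3). The second derivatives thus have a positive sum, and $k=2$.

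**Part 3.** Let $\bar x$ be the mean of $F$, and let $s^2=F(|x-\bar x|^2)$. The product coupling of $(F,F)$ has objective value $s^2$. It is not optimal, because $c$ is not of the form $u(x)+v(y)$ on $K\times K$. Hence $T(F,0)<s^2$.

Let $x^*\in K$ be a point farthest from $\bar x$. It is the unique maximizer of $\langle x^*-\bar x,\cdot\rangle$ on $K$. Along the corresponding ray of tilts, $r_bF$ converges weakly to $\delta_{x^*}$. Dropping the entropy term gives
$$
\liminf T(F,b)\ge\tfrac12F(|x-x^*|^2)=\tfrac12\big(s^2+|x^*-\bar x|^2\big)\ge s^2 .
$$
So the analytic function $T(F,\cdot)$ is not constant on $\mathbb R^p$. It has finite order at every point. ∎

## D Proof of Theorem 3

Dilating the support is equivalent to changing $\varepsilon$, and it preserves both orders. It suffices to construct the example for one value $\tau=1/\varepsilon>0$.

The equation $\psi=0$ says that $\phi_1F_1=-\phi_0F_0$. We use the density $w$ of this common signed measure as an unknown.

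### D.1 An explicit solution at $\tau=0$

Let $x^\circ=(1/4,0,\dots,0)$, and define
$$
\varphi_0=\tfrac12(|x-x^\circ|^2-1),\qquad \varphi_1=\tfrac12(|x+x^\circ|^2-1),\qquad O=\{\varphi_0<0<\varphi_1\}.
$$
We have $\varphi_0(-x)=\varphi_1(x)$. On $O\cup(-O)$, set
$$
q_\circ=\log(-\varphi_0/\varphi_1),\qquad g=\frac{x_1-1/4}{\varphi_1}+\frac{x_1+1/4}{\varphi_0}.
$$
The function $q_\circ$ is odd. The set $O$ meets the first axis in the interval $(3/4,5/4)$. Both $g$ and $q_\circ$ tend to $+\infty$ at the left endpoint and to $-\infty$ at the right endpoint. The singularities of $g$ are simple poles, and those of $q_\circ$ are logarithmic.

Let $\mathsf G=(g,q_\circ,q_\circ^3,\dots,q_\circ^{2k-1})^\top$. Every combination $t^\top\mathsf G$ with $t\ne0$ takes both signs on the interval. If the coefficient of $g$ is nonzero, this follows from the poles. Otherwise the combination is a nonzero odd polynomial in $q_\circ$, whose range is $\mathbb R$.

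By compactness of the unit sphere, there is a compact subinterval on which every such combination takes a positive value. Let $K_+\subset O$ be a closed Euclidean neighborhood of this segment. The convex function $t\mapsto\int_{K_+}e^{t^\top\mathsf G}dx$ tends to infinity along every ray. It has a minimizer $t_\circ$, and
$$
\int_{K_+}\mathsf G\,e^{t_\circ^\top\mathsf G}\,dx=0. \tag{D.1}
$$

Put $K=K_+\cup(-K_+)$. Let $w_\circ$ be the odd function on $K$ that equals $Ce^{t_\circ^\top\mathsf G}$ on $K_+$. The measures
$$
F_0=-\frac{w_\circ}{\varphi_0}\,dx,\qquad F_1=\frac{w_\circ}{\varphi_1}\,dx
$$
have positive densities on $K$ and are reflections of each other. Choose $C>0$ so that they have mass one.

Equation (D.1) gives $F_1(x_1-1/4)=\int_{K_+}gw_\circ\,dx=0$. The other coordinates have mean zero by symmetry about the axis. So $F_1$ has mean $x^\circ$ and $F_0$ has mean $-x^\circ$. By (A.4), $\varphi_0$ and $\varphi_1$ are the potentials at $\tau=0$, up to constants. Finally,
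$$
\int_Kw_\circ q_\circ^i\,dx=0,\qquad 0\le i\le k, \tag{D.2}
$$
by parity for even $i$ and by (D.1) for odd $i$.

### D.2 A space of corrections

Let $\mathcal V\subset C(K)$ be spanned by
$$
1,\ q_\circ,\ \dots,\ q_\circ^k,\qquad 1/\varphi_0,\ 1/\varphi_1,\qquad x_i/\varphi_0,\ x_i/\varphi_1\quad(1\le i\le d).
$$
These $k+2d+3$ functions are linearly independent. To see this, restrict a linear relation to the axis and continue it to $(3/4,5/4)$. A nonconstant polynomial in $q_\circ$ is not rational, since it grows like a power of a logarithm at the endpoints. The relation therefore reduces to a polynomial identity
$$
\alpha\varphi_0\varphi_1+\ell_0\varphi_1+\ell_1\varphi_0=0
$$
with $\ell_0,\ell_1$ affine. Comparing degrees gives $\alpha=0$. Then $\ell_0$ vanishes on the part of the sphere $\{\varphi_0=0\}$ where $\varphi_1\ne0$. Hence $\ell_0=0$, and so $\ell_1=0$.

### D.3 Continuation to $\tau>0$

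The unknowns are $(\chi_0,\chi_1)\in C(K)^2$ near $(\varphi_0,\varphi_1)$, and $w\in w_\circ+\mathcal V$ near $w_\circ$. Define
$$
\widetilde F_0=-\frac w{\chi_0}\,dx,\qquad \widetilde F_1=\frac w{\chi_1}\,dx,\qquad q=\log(-\chi_0/\chi_1).
$$
Let $F_0,F_1$ be the normalized measures, and let $u,v$ be their potentials at parameter $\tau$. Let $T$ be the cost for the basis $q$, so that $F_1$ corresponds to $b=1$. For a scalar $\gamma$, impose
$$
\chi_0=u-u(x_*)+\varphi_0(x_*),\qquad \chi_1=v-v(x_*)+\varphi_1(x_*), \tag{D.3}
$$
$$
\int_Kw\,dx=0,\qquad \widetilde F_0(1)=\widetilde F_1(1)=1,\qquad \widetilde F_0(x)=-x^\circ,\qquad \widetilde F_1(x)=x^\circ, \tag{D.4}
$$
$$
\partial_s^i\Big[\widetilde F_1(e^{sq})\{T(F_0,1+s)-T(F_0,1)\}\Big]_{s=0}=\gamma\,\mathbf 1\{i=k\},\qquad 1\le i\le k. \tag{D.5}
$$
By Lemma 1, these equations are analytic in $(\tau,\gamma,\chi_0,\chi_1,w)$.

At $\tau=0$ the cost is linear in the target law, and the left side of (D.5) equals $\widetilde F_1[\{v-F_1(v)\}q^i]$. By Section D.1, $(\varphi_0,\varphi_1,w_\circ)$ solves the system at $\tau=\gamma=0$.

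Consider the linearization in the unknowns at this solution. By (A.4), the right sides of (D.3) depend only on the two means. Equations (D.4) and (D.5) contain exactly $\dim\mathcal V$ scalar conditions. The linearization is thus a finite-rank perturbation of an isomorphism, and it suffices to show that it is injective.

Let $(\dot\chi_0,\dot\chi_1,\dot w)$ lie in its kernel.

* By (D.4), both means are stationary. Then (D.3) gives $\dot\chi_0=\dot\chi_1=0$, so $q$ is stationary too.
* Equation (D.4) now says that $\dot w$ is orthogonal in $L^2(K,dx)$ to $1$ and to all the rational generators of $\mathcal V$.
* To first order, $v-F_1(v)$ equals $\varphi_1-\int w\,dx/\widetilde F_1(1)$, which is stationary. So (D.5) says that $\dot w$ is orthogonal to $q_\circ,\dots,q_\circ^k$.

Since $\dot w\in\mathcal V$, we conclude that $\dot w=0$.

The implicit function theorem gives a solution for small $\tau>0$ and small $\gamma\ne0$. Both densities remain positive, $q$ remains nonconstant, and $dF_1/dF_0=-\chi_0/\chi_1=e^q$.

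By (D.3), $\chi_0$ and $\chi_1$ are the potentials up to constants. They are centered, because
$$
F_1(\chi_1)=-F_0(\chi_0)=\int_K w\,dx=0 .
$$
Therefore $\psi=\chi_0+e^q\chi_1=0$, so $j=1$. Equation (D.5) shows that the tilt order is $k$. The functions $\chi_0,\chi_1,w$ are real-analytic and nonzero near $K$, which gives the stated regularity. ∎

## E Proof of Proposition 2

For a scalar basis function $q$, define
$$
\mathsf T_i(q)=\partial_b^i\big[F(e^{bq})\{T(F,b)-T(F,0)\}\big]_{b=0},\qquad 1\le i\le k .
$$
The tilt order is $k$ exactly when $\mathsf T_1=\dots=\mathsf T_{k-1}=0$ and $\mathsf T_k\ne0$. By Lemma 2,
$$
\mathsf T_i(q)=F(\phi q^i)+O(\eta^2),\qquad
\eta=\max_{l\le k}\sup_{x\in K}\big|F[\{\mathsf p(x,\cdot)-1\}q^l]\big|. \tag{E.1}
$$

Choose polynomials $s_n$ with $|s_n(x)-\cos(nx_1)|\le1/n$ on $K$, and let $X\sim F$. By the Riemann–Lebesgue lemma, $(X,s_n(X))$ converges in law to $(X,S)$, where $S$ has the arcsine law on $[-1,1]$ and is independent of $X$. Since $\phi\not\equiv0$ on $K$, there is a polynomial $h$ with $F(\phi h)=1$. For $t\in\mathbb R^k$ with $|t|\le1$, put
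$$
q_{n,t}=s_n+h\sum_{l=1}^kt_ls_n^{l-1}.
$$

Weak convergence is uniform over bounded equicontinuous families of test functions. Hence, uniformly in $t$,
$$
F(\phi q_{n,t}^i)\to E\Big[\phi(X)\Big\{S+h(X)\sum_lt_lS^{l-1}\Big\}^i\Big]=(\mathsf Ht)_i+O(|t|^2),
$$
where $\mathsf H_{il}=i\,E(S^{i+l-2})$. The matrix $\mathsf H$ is invertible, being a positive diagonal matrix times a positive definite moment matrix.

Each function $\mathsf p(x,\cdot)-1$ has mean zero under $F$. The same convergence therefore gives $\eta\le C|t|+o(1)$. By (E.1),
$$
\sup_{|t|\le\varrho}\big|\mathsf H^{-1}\mathsf T(q_{n,t})-t\big|\le C\varrho^2+o(1).
$$
Choose $\varrho$ small and then $n$ large. Lemma 3 provides $t$ with $\mathsf T(q_{n,t})=(0,\dots,0,\gamma)^\top$ for some $\gamma\ne0$. This polynomial is nonconstant on $K$ and has tilt order $k$. Proposition 1 gives $j=0$. ∎

## F Proof of Theorem 4

We prescribe the optimal coupling and take $F$ to be its marginal. Section F.2 bounds the part of the cost that is not explicit. Section F.3 identifies the leading Taylor coefficients as cumulants of the mixing law. Section F.4 chooses that law.

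### F.1 The family of baselines

Let $\mu$ be uniform on $[-1,1]$. For the pair $(\mu,\mu)$, let $\pi_1$ be the optimal coupling, $\varphi$ the centered potential, and $A_1$ the conditional expectation operator. By (A.3), $A_1$ is strictly positive definite for the inner product $\langle\cdot,\cdot\rangle$ of $L^2(\mu)$.

For a law $\nu$ on $[-1,1]$, write $\nu^b$ for its tilt by $e^{bx}$. Define $e_a$ and $\gamma_a$ by
$$
\frac{d\mu^b}{d\mu}=1+\sum_{a\ge1}e_ab^a,\qquad
\Psi_\varepsilon(\mu,\mu^b)-\Psi_\varepsilon(\mu,\mu)=\mu^b(\varphi)+\mathcal N_1(b)=\sum_{a\ge1}\gamma_ab^a .
$$
Here $\mathcal N_1$ is the nonlinear part from Section A.2. Each $e_a$ is a mean-zero polynomial of degree $a$. Put $e_0=\varphi$.

By (A.1), $x^2/2-\varphi(x)$ is strictly convex on $\mathbb R$ and has a bounded derivative. So $\varphi$ is not a polynomial, and $e_0,\dots,e_k$ are linearly independent on $[-1,1]$. For $z=(z_0,\dots,z_k)$, let $\omega_z$ be the unique function in their span with
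$$
\langle e_a,(I+A_1)\omega_z\rangle=z_a,\qquad 0\le a\le k. \tag{F.1}
$$
It has mean zero under $\mu$.

Let $\mathcal Z=\{-1,1\}\times\{0,\dots,k\}^k$. Fix $L\ge1$ and a strictly positive probability vector $(\lambda_z)$ on $\mathcal Z$. Define
$$
W(x)=\sum_{z\in\mathcal Z}\ell_z\prod_{i=1}^d\{1+s_iL\omega_z(x_i)\},\qquad
\ell_z=\sqrt{\lambda_z}\,e^{-L^2\langle\omega_z,A_1\omega_z\rangle/2}.
$$
The example has $s_i=d^{-1/2}$ for all $i$. For the analysis, we let $s=(s_1,\dots,s_k)$ vary in $[0,d^{-1/2}]^k$ and keep the other $s_i$ equal to $d^{-1/2}$.

Until Section F.4, $L$ is fixed and $d\to\infty$. All bounds are uniform in $s$ and over compact sets of strictly positive weights $(\lambda_z)$.

For large $d$ we have $W>0$. Let $\pi$ be the probability measure proportional to $W(x)W(y)\,\pi_1^{\otimes d}$, and let $F$ be its marginal. Then $F\propto W\overline W\mu^{\otimes d}$, where
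$$
\overline W=A_1^{\otimes d}W=\sum_z\ell_z\prod_i\{1+s_iL(A_1\omega_z)(x_i)\}.
$$
The density of $\pi$ with respect to $F\otimes F$ has the optimal form. Thus $\pi$ is the optimal coupling of $(F,F)$, with potential
$$
\phi(x)=\sum_{i=1}^d\varphi(x_i)-\varepsilon\log\overline W(x)+\text{const}. \tag{F.2}
$$

Expanding $W(x)W(y)$ writes $\pi$ as a mixture over $\xi=(z,z')\in\mathcal Z^2$. In component $\xi$, the pairs $(x_i,y_i)$ are independent with laws
$$
\frac{\{1+s_iL\omega_z(x)\}\{1+s_iL\omega_{z'}(y)\}}{1+s_i^2L^2\langle\omega_z,A_1\omega_{z'}\rangle}\,\pi_1(dx,dy). \tag{F.3}
$$
Let $F_\xi$ be the first marginal of this component. The mixture weights $w_\xi$ converge to
$$
w_\xi^\infty\propto\sqrt{\lambda_z\lambda_{z'}}\exp\Big\{-\frac{L^2}2\big\langle\omega_z-\omega_{z'},A_1(\omega_z-\omega_{z'})\big\rangle\Big\}. \tag{F.4}
$$

### F.2 The nonlinear remainder

Let $A$, $\mathsf E$ and $R$ be the operators of Section A.2 for this $F$.

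**Lemma 4 (Dimension-free resolvent bound).** *For each $2\le p'<\infty$, the norm of $R$ on $L^{p'}(F)$ is bounded uniformly in large $d$.*

*Proof.* Each law (F.3) dominates a fixed positive multiple of the product of its marginals. Its maximal correlation is therefore at most some $\rho<1$. The maximal correlation of a product of independent pairs is the largest of the individual values (Witsenhausen, 1975). Hence
$$
\int\{f(x)-f(y)\}^2d\pi\ge(1-\rho^2)\sum_\xi w_\xi\operatorname{Var}_{F_\xi}(f).
$$

Corresponding factors of $F_\xi$ and $F_{\xi'}$ have $\chi^2$ divergence $O(1/d)$, so $\chi^2(F_{\xi'}\Vert F_\xi)\le C$. Cauchy–Schwarz gives $\{F_{\xi'}(f)-F_\xi(f)\}^2\le C\operatorname{Var}_{F_\xi}(f)$. By the variance decomposition for a mixture,
$$
\operatorname{Var}_F(f)\le C\sum_\xi w_\xi\operatorname{Var}_{F_\xi}(f)\le C'\langle f,(I-A)f\rangle_{L^2(F)} .
$$

The operator $A$ is positive semidefinite by (A.3). So $\|A-\mathsf E\|_{L^2(F)}\le\rho'$ for some $\rho'<1$ independent of $d$. For $i\ge1$, the operator $(A^2-\mathsf E)^i=A^{2i}-\mathsf E$ has norm at most $\rho'^{\,2i}$ on $L^2$ and at most $2$ on $L^\infty$. Riesz–Thorin interpolation bounds its norm on $L^{p'}$ by $2\rho'^{\,4i/p'}$. Summing over $i$ proves the lemma. ∎

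The example is exchangeable, so its Taylor coefficients of degree at most $k$ are determined by tilts $b=(b_1,\dots,b_k,0,\dots,0)$. We consider only such tilts. By (F.2),
$$
T(F,b)=\text{const}+F\Big\{r_b\sum_{i=1}^d\varphi(x_i)\Big\}+\sum_{i=1}^k\mathcal N_1(b_i)+\mathcal R_s(b), \tag{F.5}
$$
where
$$
\mathcal R_s(b)=\mathcal N(b)-\sum_{i=1}^k\mathcal N_1(b_i)-\varepsilon F(r_b\log\overline W).
$$
Let $\mathcal I$ be the set of nonincreasing tuples $\alpha=(a_1,\dots,a_l)$ of positive integers with $l\ge1$ and $\sum_ia_i\le k$. A subscript $[\alpha]$ now denotes the coefficient of $b_1^{a_1}\cdots b_l^{a_l}$.

**Lemma 5 (One small factor per coordinate).** *For $\alpha\in\mathcal I$ of length $l$, we have $(\mathcal R_s)_{[\alpha]}=O(d^{-l/2})$.*

*Proof.* We first bound the derivatives of this coefficient in $s$. Mark the dependence on $s$ by a superscript.

The ratio $\kappa_s=W^{(s)}/W^{(0)}$ is a convex combination of the products $\prod_{i\le k}\{1+s_iL\omega_z(x_i)\}$. The weights depend on $x$ but not on $s$. Thus $1/2\le\kappa_s\le2$ for large $d$, and its $s$-derivatives are uniformly bounded. The same holds for $\overline W^{(s)}/\overline W^{(0)}$. Moreover,
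$$
A^{(s)}f=\frac{A^{(0)}(\kappa_sf)}{A^{(0)}\kappa_s},\qquad F^{(s)}\propto\kappa_s\,(A^{(0)}\kappa_s)\,F^{(0)} .
$$
So the norms of $L^{p'}(F^{(s)})$ and $L^{p'}(F^{(0)})$ are uniformly equivalent. The operators $A^{(s)}$ and $\mathsf E^{(s)}$, and their derivatives of each fixed order, are uniformly bounded on these spaces. Lemma 4 and the identity $\partial R=R\,\partial(A^2-\mathsf E)\,R$ give the same conclusion for $R^{(s)}$ when $2\le p'<\infty$.

The coordinates $x_1,\dots,x_k$ are bounded by one. Part 1 of Lemma 2, the product rule and Hölder's inequality now show that $\mathcal N_{[\alpha]}$ has uniformly bounded $s$-derivatives of each fixed order.

For the last term of $\mathcal R_s$, it remains to check that $F^{(0)}(|\log\overline W^{(0)}|)\le C$. Under each $F_\xi$ and for each $z$, the sum $\sum_i\log\{1+s_iL(A_1\omega_z)(x_i)\}$ has independent terms with mean and variance $O(1/d)$. It is therefore bounded in $L^1$. Since $\mathcal Z$ is finite, the required bound follows. We conclude that
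$$
\big|\partial_{s_1}\cdots\partial_{s_l}(\mathcal R_s)_{[\alpha]}\big|\le C. \tag{F.6}
$$

Now suppose that $s_i=0$ for some $i\le l$. Then $F$ is the product of $\mu$ in coordinate $i$ and a law on the other coordinates, and $\overline W$ does not depend on $x_i$. By additivity under products, $\mathcal N(b)-\mathcal N_1(b_i)$ does not depend on $b_i$. Hence $\mathcal R_s$ does not depend on $b_i$, and $(\mathcal R_s)_{[\alpha]}=0$.

The coefficient is therefore the integral of its mixed derivative over $[0,s_1]\times\dots\times[0,s_l]$. The lemma follows from (F.6). ∎

### F.3 The leading coefficients

From now on all $s_i$ equal $d^{-1/2}$. Then $F_\xi=\mu_\xi^{\otimes d}$, where
$$
\frac{d\mu_\xi}{d\mu}=1+\frac L{\sqrt d}(\omega_z+A_1\omega_{z'})+O(d^{-1}).
$$
Put $\vartheta_a(\xi)=\langle e_a,\omega_z+A_1\omega_{z'}\rangle$. Under the tilt $b$, the mixture weights become proportional to $w_\xi\exp\{\sum_{i\le k}\theta_\xi(b_i)\}$, with
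$$
\theta_\xi(b)=\log\frac{\mu_\xi(e^{bx})}{\mu(e^{bx})}.
$$
We have $\theta_\xi(0)=0$, and the coefficient of $b^a$ in $\theta_\xi$ is $Ld^{-1/2}\vartheta_a(\xi)+O(d^{-1})$ for $1\le a\le k$.

Within the tilted component $\xi$, the mean of $\sum_i\varphi(x_i)$ is
$$
d\,\mu_\xi(\varphi)+\sum_{i\le k}\mu^{b_i}(\varphi)+\sum_{i\le k}\epsilon_\xi(b_i),
\qquad \epsilon_\xi(b)=\mu_\xi^b(\varphi)-\mu_\xi(\varphi)-\mu^b(\varphi). \tag{F.7}
$$
Here $d\,\mu_\xi(\varphi)=L\sqrt d\,\vartheta_0(\xi)+O(1)$. Also $\epsilon_\xi(0)=0$, and the Taylor coefficients of $\epsilon_\xi$ are $O(d^{-1/2})$.

For functions $Y,\Theta$ of $\xi$, with $\Theta$ small, the expansion in joint cumulants under $(w_\xi)$ is
$$
\frac{\sum_\xi w_\xi e^{\Theta}Y}{\sum_\xi w_\xi e^{\Theta}}=\sum_{i\ge0}\frac1{i!}\operatorname{cum}(Y,\underbrace{\Theta,\dots,\Theta}_{i}).
$$
Apply it with $\Theta=\sum_{i\le k}\theta_\xi(b_i)$ to the three terms of (F.7), and extract the coefficient $[\alpha]$.

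* The first term needs at least $l$ copies of $\Theta$, one for each variable. It contributes $d^{(1-l)/2}L^{l+1}\operatorname{cum}(\vartheta_0,\vartheta_{a_1},\dots,\vartheta_{a_l})+O(d^{-l/2})$.
* The second term does not depend on $\xi$. Together with $\sum_i\mathcal N_1(b_i)$ in (F.5), it contributes $\gamma_{a_1}\mathbf 1\{l=1\}$.
* The third term needs at least $l-1$ copies of $\Theta$. It contributes $O(d^{-l/2})$.

Combining these with Lemma 5 gives, as $d\to\infty$,
$$
\Phi_\alpha:=\frac{d^{(l-1)/2}}{L^{l+1}}\,T(F,\cdot)_{[\alpha]}
\ \longrightarrow\ \frac{\gamma_{a_1}\mathbf 1\{l=1\}}{L^2}+\operatorname{cum}_{w^\infty}(\vartheta_0,\vartheta_{a_1},\dots,\vartheta_{a_l}). \tag{F.8}
$$

### F.4 Exact cancellation

Let $L\to\infty$. The map $z\mapsto\omega_z$ is injective and $A_1$ is strictly positive definite. So the law (F.4) converges to the law on the diagonal $z=z'$ with weights $\lambda_z$. On the diagonal, $\vartheta_a=z_a$ by (F.1). The right side of (F.8) therefore converges to
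$$
\operatorname{cum}_\lambda(z_0,z_{a_1},\dots,z_{a_l}). \tag{F.9}
$$
Both limits are uniform over compact sets of strictly positive weights.

We now parametrize the weights by these cumulants. Write $\mathbf z=(z_1,\dots,z_k)$, and let $E$ be expectation under the uniform law on $\{0,\dots,k\}^k$. Define
$$
S_\alpha(\mathbf z)=\partial_{y_{a_1}}\cdots\partial_{y_{a_l}}\frac{e^{y^\top\mathbf z}}{Ee^{y^\top\mathbf z}}\Big|_{y=0}.
$$
This polynomial equals $z_{a_1}\cdots z_{a_l}$ plus terms of lower degree. The leading monomials are distinct and have degree at most $k$. Hence the $S_\alpha$, $\alpha\in\mathcal I$, are linearly independent on the grid.

Choose functions $S^*_\alpha$ with $E(S^*_\alpha S_{\alpha'})=\mathbf 1\{\alpha=\alpha'\}$. For $t\in\mathbb R^{\mathcal I}$, set
$$
\lambda_z=\frac1{|\mathcal Z|}\Big\{1+z_0\sum_{\alpha\in\mathcal I}t_\alpha S^*_\alpha(\mathbf z)\Big\}.
$$
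These weights are strictly positive on some closed ball $|t|\le\varrho$. Under them, $\mathbf z$ is uniform and the conditional mean of $z_0$ is $\sum_\alpha t_\alpha S_\alpha^*(\mathbf z)$. The cumulant (F.9) is the mean of $z_0S_\alpha(\mathbf z)$, which equals $t_\alpha$.

Choose $L$ so that the limit in (F.8), as a vector indexed by $\mathcal I$, is within $\varrho/4$ of $t$ on this ball. For all sufficiently large $d$, the continuous map $t\mapsto\Phi(t)$ is then within $\varrho/2$ of the identity. Lemma 3 provides $t$ with
$$
\Phi_{(k)}=\varrho/2,\qquad \Phi_\alpha=0\quad\text{for all other }\alpha\in\mathcal I .
$$
By exchangeability, the resulting law satisfies, for $b\in\mathbb R^d$ near zero,
$$
T(F,b)-T(F,0)=\frac{\varrho L^2}2\sum_{i=1}^db_i^k+O(|b|^{k+1}).
$$
Its density is proportional to $W\overline W$, which is positive and real-analytic on the cube. The tilt order is $k$, and Proposition 1 gives $j=0$. ∎
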